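\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\def\A{\mathbb{A}} \def\X{\mathbb{X}} \def\E{\mathbb{E}} \def\R{\mathbb{R}} \def\N{\mathbb{N}}
\def\P{\mathcal{P}} \def\Rs{\mathcal{R}} \def\K{\mathcal{K}} \def\G{\mathcal{G}}
\def\U{\mathcal{U}} \def\F{\mathcal{F}} \def\Pr{\mathbf{P}} \def\ind{\mathbf{1}}
\def\uv{\underline{v}} \def\bi{\mathbf{i}}

\begin{document}

\title{A Pointwise Ergodic Theorem and Linear Programming Duality for Average-Cost Markov Decision Processes with Almost Majorized State Distributions}
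\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Markov decision processes (MDPs) with Borel state and action spaces and nonnegative costs, started from a given initial distribution. We make two assumptions, relative to a bounded Borel pseudometric on the states. The model is nonexpansive, and the state distributions that arise under all policies at all stages are majorized by a finite measure, up to an arbitrarily small transport error. For the discrete metric, this says only that each state has an action with cost below a fixed bound and that those distributions are uniformly integrable. The dynamics may thus be deterministic, discontinuous and multichain.

We prove that the normalized $n$-stage and discounted optimal costs converge to the optimal average cost at almost every initial state. This extends both Birkhoff's ergodic theorem for bounded functions and the limit value theorem for compact nonexpansive MDPs. It becomes false if majorization is required only of the time averages of the state distributions.

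For the discrete metric, and countable action spaces in which each state has finitely many actions below each cost level, we obtain linear programs without a duality gap whose value is the optimal average cost for the given initial distribution. Under Slater's condition, the same holds with finitely many constraints on bounded costs.
\end{abstract}

\noindent{\bf Keywords:} Markov decision processes; Borel spaces; average cost; pointwise ergodic theorem; majorization condition; multichain linear programs; duality; constraints

\section{Introduction}

This paper concerns the long-run behavior of discrete-time Markov decision processes (MDPs) whose dynamics and costs may be merely measurable. Let $V_n(x)$ be the optimal $n$-stage cost from a state $x$, and let $g^*(x)$ be the optimal average cost. We ask whether
\begin{equation}\label{eq-question}
 V_n(x)/n \to g^*(x),
\end{equation}
and whether the optimal average cost for a prescribed initial distribution is the value of a linear program (LP).

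For finite MDPs both answers are positive, whatever the chain structure \cite{Bla62,HoK79,HoK84}. On Borel spaces, the LP theory of Hern\'andez-Lerma and Lasserre \cite{HL94} treats a different quantity, the minimum of the average cost over all policies \emph{and all initial distributions}, and it uses continuity assumptions. Yu \cite{Yu-minp,Yu-LP} showed that for countable action spaces and strictly unbounded costs, continuity can be replaced by a majorization condition on the transition kernel. Her results also concern the minimum over initial distributions, and she points out the obstacles that arise when the initial distribution is prescribed \cite[Sect.~1 and Remark 4.1]{Yu-LP}. Multichain programs on infinite spaces are studied in \cite{HG98,AGG20}. In the latter work they give upper and lower bounds on the limit points of $V_n/n$.

Without ergodicity assumptions, (\ref{eq-question}) is known in two quite different settings. In the first, the state space is precompact for a metric in which the dynamics are nonexpansive. This is the theory of Renault \cite{Ren11}, Renault and Venel \cite{RV17}, and Venel and Ziliotto \cite{VZ16}. In the second, there is no control and no topology, but there is an invariant probability measure. Then (\ref{eq-question}) holds almost everywhere (a.e.) by the pointwise ergodic theorem \cite{Kre85}. For linear Markov operators, Ito \cite{Ito65} proved a pointwise theorem with uniform integrability of the iterates as the hypothesis. Between the two settings lies a theorem of Bousch and Mairesse \cite{BM06}, which covers deterministic finite-state control in a stationary environment.

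We prove a theorem that covers both settings. The starting point is the observation that in \cite{Yu-LP}, majorization of the kernel is used only to majorize certain state distributions \cite[Lemma 5.3]{Yu-LP}. We therefore place the majorization condition on the state distributions themselves. Unlike a majorized kernel, this allows deterministic motion on a nonatomic space. We also allow a small error, measured in a transport distance for which the model is nonexpansive. Our results are the following.
\begin{enumerate}
\item[(i)] For nonnegative costs, under these nonexpansiveness and majorization conditions (Assumption~\ref{cond-main}), (\ref{eq-question}) holds at almost every initial state, as does its discounted analogue (Theorem~\ref{thm-main}). The action space is any Borel space. No invariant measure, recurrence or product structure is assumed.
\item[(ii)] If majorization is required only of the time-averaged state distributions, then (\ref{eq-question}) holds in the mean but can fail at almost every state (Prop.~\ref{prp-sharp}).
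\item[(iii)] For the discrete metric and countable action spaces with finite cost level sets (Assumption~\ref{cond-lp}), we give primal and dual programs for the prescribed initial distribution. They have no duality gap, and their value is the optimal average cost. This extends to constraints on bounded costs under Slater's condition (Theorem~\ref{thm-lp}).
\end{enumerate}
The main difficulty is the pointwise convergence in (i). The optimal policy changes with the horizon, and no linear operator is available to supply a maximal inequality. We obtain a substitute from a control argument (Lemma~\ref{lem-sync}).

Section~\ref{sec-2} describes the model and the assumptions. Section~\ref{sec-3} presents the ergodic theorem and Section~\ref{sec-4} the linear programs. The proofs are collected in Section~\ref{sec-5}.

\section{Preliminaries}\label{sec-2}

For a Borel space $X$, let $\P(X)$ be the set of Borel probability measures on $X$. We write $p(f)=\int f\,dp$ and $\|p-p'\|=\sup_B|p(B)-p'(B)|$. The Dirac measure at $x$ is $\delta_x$.

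\subsection{MDP Model and Cost Criteria}

The state space $\X$ and the action space $\A$ are Borel spaces. The sets $A(x)$ of admissible actions are nonempty, and $\Gamma=\{(x,a)\mid a\in A(x)\}$ is Borel. The transition kernel $q(dy\,|\,x,a)$ on $\X$ given $\X\times\A$ and the one-stage cost $c:\Gamma\to[0,\infty)$ are Borel measurable. We put $qh(x,a)=\int h(y)\,q(dy\,|\,x,a)$. For $\gamma\in\P(\Gamma)$, the marginal on $\X$ is $\hat\gamma$, and $\gamma q=\int q(\cdot\,|\,x,a)\,\gamma(d(x,a))$.

Policies are universally measurable and may be randomized and history-dependent \cite{BS78}. A policy $\pi$ and an initial distribution $\zeta$ determine the law $\Pr^\pi_\zeta$ of the process $\{(x_n,a_n)\}_{n\ge0}$. Define
\begin{gather*}
 J_n(\pi,x)=\E^\pi_x\sum_{k<n}c(x_k,a_k),\qquad V_n(x)=\inf_\pi J_n(\pi,x),\qquad v_n=V_n/n,\\
 J(\pi,x)=\limsup_{n\to\infty}J_n(\pi,x)/n,\qquad g^*(x)=\inf_\pi J(\pi,x).
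\end{gather*}
For $0<\alpha<1$, let $v^\alpha(x)=\inf_\pi(1-\alpha)\,\E^\pi_x\sum_{k}\alpha^kc(x_k,a_k)$. When $c$ is bounded, we also use the sample-path criterion
$$\tilde g^*(x)=\inf_\pi\E^\pi_x\Big[\limsup_{n\to\infty}\frac1n\sum_{k<n}c(x_k,a_k)\Big].$$
We rely on three standard facts.
\begin{itemize}
\item[(F1)] Each $V_n$ is lower semianalytic, hence universally measurable. We have $V_0=0$ and $V_{n+1}(x)=\inf_{a\in A(x)}\{c(x,a)+qV_n(x,a)\}$. For each $n$, some policy $\pi$ satisfies $J_n(\pi,\cdot)\le V_n+1$ everywhere \cite[Chap.~8]{BS78}. We call it \emph{$1$-optimal for horizon $n$}.
\item[(F2)] The functions $g^*$ and $\tilde g^*$ are lower semianalytic. For each of the two criteria and each $\epsilon>0$, some policy is $\epsilon$-optimal at all states \cite[Thms.~3.2, 3.3]{Yu-um}.
\item[(F3)] The controller may use auxiliary random variables. Precisely, suppose a process satisfies $(x_n,a_n)\in\Gamma$, and the conditional law of $x_{n+1}$ given $(x_0,a_0,\dots,x_n,a_n)$ is $q(\cdot\,|\,x_n,a_n)$. Then its law is induced by a policy. To obtain that policy, take the conditional law of $a_n$ given $(x_0,a_0,\dots,x_n)$ and correct it on a null set.
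\end{itemize}

\subsection{Model Assumptions}

Fix a Borel measurable pseudometric $d:\X\times\X\to[0,1]$. It need not be related to the topology of $\X$, and it need not be separable. Lipschitz continuity always refers to $d$. Let
$$W(p,p')=\inf\{Q(d)\mid Q\in\P(\X\times\X)\text{ has marginals }p,\ p'\}.$$
The function $W$ is jointly convex, satisfies the triangle inequality, and is at most $\|p-p'\|$. If $f$ is bounded, universally measurable and $L$-Lipschitz, then $|p(f)-p'(f)|\le L\,W(p,p')$.

\begin{definition}
A family $\K\subset\P(\X)$ is \emph{almost majorized} if for every $\epsilon>0$ there is a finite Borel measure $\nu$ with the following property: for each $p\in\K$, some $p'\in\P(\X)$ satisfies $p'\le\nu$ and $W(p,p')<\epsilon$.
\end{definition}

The convex hull of an almost majorized family is almost majorized. Now fix an initial distribution $\zeta$, and let
$$\Rs(\zeta)=\{\Pr^\pi_\zeta(x_n\in\cdot\,)\mid \pi\text{ a policy},\ n\ge0\}.$$

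\begin{assumption}\label{cond-main}\hfill
\begin{itemize}
\item[\rm(N)] There is $L<\infty$ such that for all $(x,a)\in\Gamma$ and $x'\in\X$, some $a'\in A(x')$ satisfies
$$c(x',a')\le c(x,a)+L\,d(x,x'),\qquad W\big(q(\cdot\,|\,x,a),\,q(\cdot\,|\,x',a')\big)\le d(x,x').$$
\item[\rm(M)] The family $\Rs(\zeta)$ is almost majorized.
\end{itemize}
\end{assumption}

The choice of $d$ trades one condition against the other. If $(\X,d)$ is totally bounded, then (M) is automatic: take for $\nu$ the counting measure of a finite net.

At the other extreme is the \emph{discrete metric} $d(x,x')=\ind\{x\ne x'\}$, for which $W(p,p')=\|p-p'\|$. Then (N) places no restriction on $q$ and is equivalent to
\begin{equation}\label{eq-cheap}
 \sup_{x\in\X}\ \inf_{a\in A(x)}c(x,a)<\infty .
\end{equation}
In this case a family $\K$ is almost majorized if and only if for each $\epsilon>0$ there is a finite measure $\nu$ with
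\begin{equation}\label{eq-ui}
 p(B)\le\nu(B)+\epsilon\qquad\text{for all $p\in\K$ and all Borel sets }B.
\end{equation}
(Given (\ref{eq-ui}), keep the part $p\wedge\nu$ of $p$ and move the rest to a fixed state.) This is uniform integrability with respect to a suitable reference measure.

\section{A Pointwise Ergodic Theorem for MDPs}\label{sec-3}

\subsection{Optimality Results and Discussion}

\begin{theorem}[pointwise ergodic theorem]\label{thm-main}
Under Assumption~\ref{cond-main}, for $\zeta$-almost every $x$,
$$\lim_{n\to\infty}v_n(x)=\lim_{\alpha\uparrow1}v^\alpha(x)=g^*(x).$$
If $c$ is bounded, then also $\tilde g^*(x)=g^*(x)$ for $\zeta$-almost every $x$.
\end{theorem}

By (F2), it follows that for each $\epsilon>0$ a single policy $\pi$ satisfies $J_n(\pi,x)\le V_n(x)+\epsilon n$ for $\zeta$-a.e.\ $x$ and all $n$ beyond a threshold that depends on $x$. Moreover, $\Rs(p)\subset\Rs(\zeta)$ whenever $p\in\Rs(\zeta)$. So the exceptional set in the theorem is almost surely never visited from $\zeta$, whatever the policy.

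Since the conclusion is about time averages, one might expect it to be enough to majorize the time averages of the state distributions. That is not the case.

\begin{prop}[time-averaged majorization]\label{prp-sharp}
Suppose that {\rm(N)} holds and that the measures $n^{-1}\sum_{k<n}\Pr^\pi_\zeta(x_k\in\cdot\,)$, over all $\pi$ and $n\ge1$, form an almost majorized family.
\begin{itemize}
\item[\rm(i)] Then $v_n\to g^*$ in $L^1(\zeta)$.
\item[\rm(ii)] There is a deterministic MDP with two actions and costs in $\{0,1\}$ that satisfies these hypotheses for the discrete metric, and in which $g^*\equiv1$ but $\liminf_nv_n\le1/2$ $\zeta$-a.e.
\end{itemize}
\end{prop}

\begin{rem}[about the proof]
The proof has two parts. The first shows that a nearly invariant, almost majorized state-action measure cannot cost much less than the mean of $g^*$ under it (Prop.~\ref{prp-key}). The plan is taken from \cite{RV17,VZ16}: find an invariant measure, apply Birkhoff's theorem, and imitate the resulting process by nonexpansiveness. Here an invariant measure need not exist. We construct instead a process whose costs are, with high probability, dominated by a stationary sequence.

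The second part shows that occupation measures remain almost majorized when the horizon depends on the starting state (Lemma~\ref{lem-sync}). This is where (M) is needed at individual stages. The device of selecting time intervals at random, with probability inversely proportional to their length, is borrowed from Lindenstrauss's covering lemma \cite{Lin01}. In our argument the selection is carried out by the controller. \qed
\end{rem}

\begin{rem}[comparison with the conditions in \cite{Yu-LP}]
If the kernel is globally majorized, $q(\cdot\,|\,x,a)\le\nu$ on $\Gamma$, then (M) holds for every $\zeta$. The condition in \cite{Yu-LP} is local, and it is combined with costs that may grow without bound in the state. By contrast, (N) implies (\ref{eq-cheap}), so our costs can be unbounded only through the choice of action. Neither set of assumptions contains the other. \qed
\end{rem}

\subsection{Special Cases}

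Suppose there is one action, $c$ is bounded and $\zeta$ is invariant. Then $\Rs(\zeta)=\{\zeta\}$, and Theorem~\ref{thm-main} with the discrete metric is the pointwise ergodic theorem for bounded functions. (That theorem is used in our proof.) Suppose instead that $(\X,d)$ is compact and (N) holds. Then Theorem~\ref{thm-main} applies to every $\zeta=\delta_x$. For Lipschitz payoffs and randomized policies, this gives the limit value and its sample-path version for the $1$-Lipschitz gambling houses of \cite{RV17,VZ16}.

The two cases can be combined. Let $\X=Z\times Y$, where $Z$ is a Borel space and $(Y,d_Y)$ is a compact metric space of diameter at most $1$.

\begin{cor}[nonexpansive systems with stationary inputs]\label{cor-env}
Suppose that (\ref{eq-cheap}) and the following hold.
\begin{itemize}
\item[\rm(a)] The $Z$-marginal of $q(\cdot\,|\,z,y,a)$ depends only on $z$, and this kernel on $Z$ has an invariant probability measure $m$.
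\item[\rm(b)] There is $L<\infty$ such that for all $z,y,y'$ and $a\in A(z,y)$, some $a'\in A(z,y')$ has two properties. First, $c(z,y',a')\le c(z,y,a)+L\,d_Y(y,y')$. Second, the two transitions can be coupled so that the $Z$-components agree and the $Y$-components are at expected distance at most $d_Y(y,y')$.
\end{itemize}
Then for $m$-a.e.\ $z$, $v_n(z,\cdot)\to g^*(z,\cdot)$ uniformly on $Y$.
\end{cor}

Any stationary input sequence fits (a), by letting $z$ be its entire past. No mixing, no continuity in $z$ and no controllability in $y$ is required.

The next example has no exogenous component.

\begin{example}[switched system in infinite dimensions]
Let $\X=\R^\N\times I$ with $I$ finite, and write $x=(y,i)$. Let $G$ be the standard Gaussian product measure on $\R^\N$, and let $0<\theta<1$. Suppose $y_0\sim G$ and
$$y_{n+1}=\theta y_n+b(x_n,a_n)+\sqrt{1-\theta^2}\,\omega_n .$$
Here $\omega_n\sim G$ is independent of the past, and $b$ is Borel with $\|b\|_{\ell^2}\le1$. The mode $i$ follows an arbitrary controlled Borel rule, which may make some modes absorbing.

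Uncountably many transition laws are mutually singular, so no finite measure majorizes the kernel, even approximately. However, let $\bar y_n\sim G$ solve the same recursion with $b=0$. The difference $y_{n+1}-\bar y_{n+1}$ is known before $\omega_n$ is drawn, and its $\ell^2$ norm is at most $1/(1-\theta)$. The Cameron--Martin formula and the Cauchy--Schwarz inequality give
$$\Pr^\pi_\zeta(y_n\in B)\le C\,G(B)^{1/2}\le\epsilon+C^2G(B)/\epsilon,$$
with $C$ depending only on $\theta$. Summing over the modes yields (\ref{eq-ui}) for $\Rs(\zeta)$. So Theorem~\ref{thm-main} applies to every Borel cost $c\ge0$ that satisfies (\ref{eq-cheap}). \qed
\end{example}

\section{Linear Programming for a Given Initial Distribution}\label{sec-4}

\subsection{Primal and Dual Linear Programs}

We now specialize to countable action spaces, as in \cite{Yu-LP}.

\begin{assumption}\label{cond-lp}
Assumption~\ref{cond-main} holds for the discrete metric. The space $\A$ is countable, and $\{a\in A(x)\mid c(x,a)\le r\}$ is finite for all $x\in\X$ and $r<\infty$.
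\end{assumption}

Let $c_0=c$. Let $c_1,\dots,c_\ell$ be bounded nonnegative Borel functions on $\Gamma$, with prescribed limits $\kappa=(\kappa_1,\dots,\kappa_\ell)$. The case $\ell=0$ is the unconstrained problem. Put
$$J^i(\pi)=\limsup_{n\to\infty}\frac1n\E^\pi_\zeta\sum_{k<n}c_i(x_k,a_k),\qquad
\rho^*_c(\zeta)=\inf\{J^0(\pi)\mid J^i(\pi)\le\kappa_i,\ 1\le i\le\ell\}.$$

Let $\U$ be the cone of bounded Borel functions $u$ on $\X$ with $u(x)\le qu(x,a)$ on $\Gamma$. Fix any convex, $\|\cdot\|$-closed, almost majorized family $\K\supset\Rs(\zeta)$. The closed convex hull $\K_0$ of $\Rs(\zeta)$ qualifies, but $\Rs(\zeta)$ need not be known. For instance, one can take $\K=\{p\in\P(\X)\mid p\le\nu\}$ if $\nu$ is finite and majorizes $\Rs(\zeta)$. The primal program is
\begin{align*}
\text{(P)}\qquad\text{minimize}\ \ &\gamma(c)\\
\text{subject to}\ \ &\gamma\in\P(\Gamma),\quad\gamma(c)<\infty,\quad\hat\gamma=\gamma q,\quad\gamma(c_i)\le\kappa_i\ \ (1\le i\le\ell),\\
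&\hat\gamma\in\K,\qquad\hat\gamma(u)\ge\zeta(u)\quad\forall\,u\in\U .
\end{align*}
The first line of constraints is that of \cite{Yu-LP}. The second line ties $\gamma$ to the initial distribution. In the dual program, $h$ and $e$ range over the bounded Borel functions on $\X$:
\begin{align*}
\text{(P}^*)\qquad\text{maximize}\ \ &\zeta(u)-\rho-\textstyle\sum_{i=1}^\ell\beta_i\kappa_i\\
\text{subject to}\ \ &u+h\le c+\textstyle\sum_{i=1}^\ell\beta_ic_i+e+qh\quad\text{on }\Gamma,\\
&u\in\U,\quad\beta\ge0,\quad\rho\in\R,\qquad p(e)\le\rho\quad\forall\,p\in\K .
\end{align*}

\subsection{Optimality Results and Discussion}

\begin{theorem}[absence of a duality gap]\label{thm-lp}
Under Assumption~\ref{cond-lp}, the following hold.
\begin{itemize}
\item[\rm(i)] If $\ell=0$, then {\rm(P)} is solvable and $\min(\mathrm P)=\sup(\mathrm P^*)=\zeta(g^*)$.
\item[\rm(ii)] For any $\ell$, if {\rm(P)} is consistent, then it is solvable and $\min(\mathrm P)=\sup(\mathrm P^*)$.
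\item[\rm(iii)] Suppose some policy $\pi$ has $J^0(\pi)<\infty$ and $J^i(\pi)<\kappa_i$ for $1\le i\le\ell$ (Slater's condition). Then {\rm(P)} is consistent and $\min(\mathrm P)=\sup(\mathrm P^*)=\rho^*_c(\zeta)$.
\end{itemize}
\end{theorem}

\begin{rem}[about the variable $e$]
With $e=0$ and $\rho=0$, (P$^*$) is the classical multichain program \cite{HoK79,HoK84}. The variable $e$ is the multiplier of the majorization constraint $\hat\gamma\in\K$, and it cannot be omitted.

Consider the uncontrolled shift on $\{0,1\}^\N$ with cost $c(z)=z_0$, and let $\zeta$ be the fair coin-tossing measure, so that $\zeta(g^*)=1/2$. By ergodicity, every $u\in\U$ is $\zeta$-a.e.\ constant. If $u+h\le c+qh$, then $n\,u(z)\le\sum_{k<n}z_k+2\sup|h|$. An initial run of $n$ zeros has positive probability for every $n$, so $\zeta(u)\le0$. \qed
\end{rem}

\section{Proofs}\label{sec-5}

\subsection{Proofs for Section~\ref{sec-3}}

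A \emph{tail combination} of a sequence is a sequence whose $k$th term is a finite convex combination of original terms with indices at least $k$. Subsequences are tail combinations, and so are tail combinations of tail combinations. We use two classical results.
\begin{itemize}
\item By Mazur's theorem, a weakly convergent sequence in a Hilbert space has a tail combination that converges in norm to the same limit. Applied in a product space, this handles finitely many sequences with common weights.
\item By Koml\'os's theorem \cite{Kom67}, an $L^1$-bounded sequence has a subsequence whose Ces\`aro means converge a.e.\ to an integrable function. Averaging the terms in positions $k+1,\dots,k^2$ gives a tail combination that converges a.e.
\end{itemize}

\begin{lemma}\label{lem-basic}
Under {\rm(N)}, the following hold.
\begin{itemize}
\item[\rm(a)] There are $K<\infty$ and a nonrandomized stationary policy $f_0$ with $c(x,f_0(x))\le K$ for all $x$. Hence $0\le v_n\le K$ and $\limsup_nv_n\le g^*\le K$. If $c$ is bounded, we take $K\ge\sup c$, and then $g^*\le\tilde g^*\le K$.
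\item[\rm(b)] For each $\delta>0$ there is a universally measurable map that assigns to $(\bar x,\bar a)\in\Gamma$ and $x\in\X$ an action $a\in A(x)$ and a coupling $Q$ of $q(\cdot\,|\,\bar x,\bar a)$ and $q(\cdot\,|\,x,a)$, such that
$$c(x,a)\le c(\bar x,\bar a)+L\,d(\bar x,x),\qquad Q(d)\le d(\bar x,x)+\delta .$$
We call it the \emph{imitation rule with tolerance $\delta$}.
\item[\rm(c)] The functions $v_n$ and $g^*$ are $L$-Lipschitz.
\item[\rm(d)] We have $g^*\le qg^*$ on $\Gamma$, so $\E^\pi_xg^*(x_n)\ge g^*(x)$ for all $\pi,x,n$. For bounded $c$ the same holds for $\tilde g^*$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Fix $(x_*,a_*)\in\Gamma$. By (N), each state has an action of cost at most $c(x_*,a_*)+L$. The Jankov--von Neumann selection theorem \cite[Prop.~7.49]{BS78} gives $f_0$. The inequalities follow from the definitions and Fatou's lemma.

(b) The stated conditions define a Borel set of tuples $(\bar x,\bar a,x,a,Q)$. By (N), its section at each $(\bar x,\bar a,x)$ is nonempty. Apply the same selection theorem.

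(c) Suppose $V_n$ is $nL$-Lipschitz, and let $a'$ be as in (N). Then
$$c(x',a')+qV_n(x',a')\le c(x,a)+qV_n(x,a)+(n+1)L\,d(x,x').$$
So $V_{n+1}$ is $(n+1)L$-Lipschitz by (F1). For $g^*$, let the controller at $x'$ simulate a policy $\pi$ from $x$ and imitate it, with tolerances that sum to $\delta$. The expected distance between the simulated and the real state stays at most $d(x,x')+\delta$. By (F3), $g^*(x')\le J(\pi,x)+L(d(x,x')+\delta)$.

(d) Let $\pi$ be $\epsilon$-optimal at all states. The sets $B_r=\{y\mid\sup_nJ_n(\pi,y)/n\le r\}$ increase to $\X$ as $r\to\infty$. From $x$, take the action $a$. Then follow $\pi$ if the next state is in $B_r$, and $f_0$ otherwise. Fatou's lemma gives
$$g^*(x)\le qg^*(x,a)+\epsilon+K\,q(\X\setminus B_r\,|\,x,a).$$
Let $r\to\infty$ and $\epsilon\to0$. For $\tilde g^*$, take $a$ and then follow an $\epsilon$-optimal policy.
\end{proof}

\begin{lemma}\label{lem-dini}
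Let $\K$ be almost majorized. Let $f_j\downarrow0$ pointwise, where the $f_j$ are bounded, universally measurable and $L'$-Lipschitz for a common $L'$. Then $\sup_{p\in\K}p(f_j)\to0$.
\end{lemma}

\begin{proof}
If $\nu$ corresponds to $\epsilon$, then $p(f_j)\le\nu(f_j)+L'\epsilon$ for all $p\in\K$, and $\nu(f_j)\to0$.
\end{proof}

\subsubsection{Nearly Invariant Measures}

A Markov chain whose kernels change with time need not obey a law of large numbers, even if all the kernels preserve the same measure. The next lemma shows that suitable mixtures of the kernels do obey an upper bound of this kind.

\begin{lemma}\label{lem-stat}
Let $S$ be a Borel space and $\lambda\in\P(S)$. For $k\ge N$, let $P_k$ be a Borel stochastic kernel on $S$ with $\lambda P_k=\lambda$, and let $C_k\ge0$ be a $\lambda$-integrable Borel function. Suppose $\lambda(C_k)\to r<\infty$.

Then for any $M,\epsilon>0$ there are finitely supported probability vectors $w_n$ on $\{k\mid k\ge N+n\}$, $n\ge0$, with the following property. Let $\{s_n\}$ be the Markov chain with $s_0\sim\lambda$ and with kernel $\sum_kw_n(k)P_k$ at stage $n$. Put $Y_n=\sum_kw_n(k)C_k(s_n)$ and $\bar Y=\limsup_nn^{-1}\sum_{j<n}Y_j$. Then
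$$\E\min\{M,\bar Y\}\le r+\epsilon .$$
\end{lemma}

\begin{proof}
Fix $\eta>0$. We may replace the sequence of pairs $(P_k,C_k)$ by any tail combination. By Koml\'os's theorem, we may thus assume that $C_k\to C$ a.e., where $C$ is finite. By Fatou's lemma, $\lambda(C)\le r$.

Let $\hat C=\eta\lceil C/\eta\rceil+\eta$, so that $\lambda(\hat C)\le r+2\eta$. The level sets of $\hat C$ form a countable partition $\{B_i\}$ of $S$. Choose $N_n\ge N+n$ such that
\begin{equation}\label{eq-egorov}
 \sum_{n\ge0}\lambda\Big\{\sup_{k\ge N_n}C_k>\hat C\Big\}\le\eta .
\end{equation}

\emph{A stationary law.} Let $T_k\varphi$ be the $\lambda$-density of $(\varphi\lambda)P_k$. Each $T_k$ is a positive contraction of $L^1(\lambda)$ and of $L^2(\lambda)$ that fixes constants and preserves integrals. Since $L^2(\lambda)$ is separable, we may pass to a subsequence along which $T_k\to T$ in the weak operator topology. This keeps (\ref{eq-egorov}) valid. The operator $T$ is positive, fixes constants and preserves integrals, so it is also an $L^1$ contraction.

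For finite words $\bi=(i_0,\dots,i_{n-1})$, define $\varphi_\varnothing=1$ and $\varphi_{\bi i}=T(\ind_{B_i}\varphi_\bi)$. Then $0\le\varphi_\bi\le1$, and
$$\sum_i\lambda(\varphi_{\bi i})=\lambda(\varphi_\bi),\qquad\sum_i\varphi_{i\bi}=\varphi_\bi .$$
The second identity holds because $\sum_iT\ind_{B_i}=1$. So the numbers $\lambda(\varphi_\bi)$ are the cylinder probabilities of a \emph{stationary} law $\Lambda$ on sequences of symbols. Under $\Lambda$, the symbol $i$ has probability $\lambda(B_i)$.

\emph{Choice of the mixtures.} For each $n$, choose $w_n$ supported on $\{k\ge N_n\}$ such that $T^{(n)}=\sum_kw_n(k)T_k$ satisfies
\begin{equation}\label{eq-mazur}
 \sum_{|\bi|=n}\sum_i\big\|(T^{(n)}-T)(\ind_{B_i}\varphi_\bi)\big\|_{1}\le\eta\,2^{-n-1}.
\end{equation}
This is possible for the following reason. The norms $\|\ind_{B_i}\varphi_\bi\|_1$ sum to $1$, so outside a suitable finite set of terms the sum is at most $\eta2^{-n-2}$, whatever $w_n$ is. Mazur's theorem handles the remaining finitely many terms.

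For $|\bi|=n$, let $\psi_\bi$ be the $\lambda$-density of the measure $\Pr(s_0\in B_{i_0},\dots,s_{n-1}\in B_{i_{n-1}},\,s_n\in\cdot\,)$. Then $\psi_\varnothing=1$ and $\psi_{\bi i}=T^{(n)}(\ind_{B_i}\psi_\bi)$. By (\ref{eq-mazur}),
$$\sum_{|\bi|=n+1}\|\psi_\bi-\varphi_\bi\|_1\le\sum_{|\bi|=n}\|\psi_\bi-\varphi_\bi\|_1+\eta\,2^{-n-1}.$$
All these sums are therefore at most $\eta$. So the law of the symbol sequence of $\{s_n\}$ differs from $\Lambda$ by at most $\eta$ on events that depend on finitely many coordinates, and hence on all events.

\emph{Conclusion.} By Birkhoff's theorem, under $\Lambda$ the averages of the values of $\hat C$ converge almost surely to a limit with mean $\lambda(\hat C)$. Each $s_n$ has law $\lambda$. So by (\ref{eq-egorov}), with probability at least $1-\eta$ we have $Y_n\le\hat C(s_n)$ for all $n$. Thus $\E\min\{M,\bar Y\}\le r+2\eta+2M\eta$, and $\eta$ is arbitrary.
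\end{proof}

\begin{prop}\label{prp-key}
Assume {\rm(N)}. Let $\gamma_k\in\P(\Gamma)$ be such that $\{\hat\gamma_k\}$ is almost majorized and
$$\|\hat\gamma_k-\gamma_kq\|\to0,\qquad\gamma_k(c)\to r<\infty .$$
Then $\liminf_k\hat\gamma_k(g^*)\le r$. If $c$ is bounded, the same holds for $\tilde g^*$.
\end{prop}

\begin{proof}
Passing to a tail combination preserves the hypotheses and does not decrease the lower limit in the conclusion. In particular, we may assume that every $\gamma_k(c)$ is finite.

\medskip\noindent{\bf Step (i): making the marginals a Cauchy sequence.}
For each $j$, choose a finite measure $\nu_j$ and probability measures $p_{k,j}\le\nu_j$ with $W(\hat\gamma_k,p_{k,j})<2^{-j}$. By a diagonal argument, we may assume that for every $j$ the densities $dp_{k,j}/d\nu_j$ converge weakly in $L^2(\nu_j)$ to the density of some $p_j\in\P(\X)$.

By Mazur's theorem and the convexity of $W$, there is a tail combination, again denoted $\{\gamma_k\}$, such that
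$$W(\hat\gamma_k,p_j)\le2^{-j}+2^{-k}\quad(j=k,k+1),\qquad W(\hat\gamma_k,\gamma_kq)\le2^{-k}.$$
Comparing through $p_{k+1}$ gives $W(\hat\gamma_k,\hat\gamma_{k+1})\le3\cdot2^{-k}$.

\medskip\noindent{\bf Step (ii): a space on which invariance is exact.}
Let $S=(\X\times\X)^\N$, with coordinates $(\xi_k,\eta_k)$. By gluing couplings, we obtain $\lambda\in\P(S)$ under which $\xi_k\sim\hat\gamma_k$, $\eta_k\sim\gamma_kq$, and both $d(\xi_k,\xi_{k+1})$ and $d(\xi_k,\eta_k)$ have mean at most $2^{2-k}$. Hence
\begin{equation}\label{eq-glue}
 \lambda\big(d(\xi_j,\xi_k)\big)\le2^{3-n},\qquad\lambda\big(d(\eta_j,\xi_k)\big)\le2^{4-n}\qquad\text{for all }j,k\ge n.
\end{equation}
Write $\gamma_k(d(x,a))=\mu_k(da\,|\,x)\,\hat\gamma_k(dx)$, and let $R_k(\cdot\,|\,y)$ be the conditional distribution of $\lambda$ given $\eta_k=y$. Define a kernel $P_k$ on $S$ as follows. From $s$, draw $a\sim\mu_k(\cdot\,|\,\xi_k(s))$, then $y\sim q(\cdot\,|\,\xi_k(s),a)$, and then the new point from $R_k(\cdot\,|\,y)$. If $s\sim\lambda$, then $y$ has the law of $\eta_k$. So $\lambda P_k=\lambda$.

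Let $C_k(s)=\int c(\xi_k(s),a)\,\mu_k(da\,|\,\xi_k(s))$, which is defined $\lambda$-a.e. Then $\lambda(C_k)=\gamma_k(c)$.

\medskip\noindent{\bf Step (iii): a policy that imitates the chain on $S$.}
Fix $N$ and $\epsilon>0$. Take the vectors $w_n$ from Lemma~\ref{lem-stat} with $M=K+1$. Draw $s_0\sim\lambda$ and start the MDP at $x_0=\xi_N(s_0)$, which has law $\hat\gamma_N$. Let $\F_n$ be generated by everything drawn before stage $n$, including $s_n$ and $x_n$. Stage $n$ proceeds as follows.
\begin{enumerate}
\item Draw $k_n\sim w_n$ independently of $\F_n$. Put $\bar x_n=\xi_{k_n}(s_n)$, and draw $\bar a_n\sim\mu_{k_n}(\cdot\,|\,\bar x_n)$.
\item Apply the imitation rule with tolerance $2^{-N-n}$ to $(\bar x_n,\bar a_n,x_n)$. It yields the real action $a_n$ and a coupling. Draw $(y_n,x_{n+1})$ from that coupling.
\item Draw $s_{n+1}\sim R_{k_n}(\cdot\,|\,y_n)$.
\end{enumerate}
By (F3), $\{(x_n,a_n)\}$ is induced by a policy. The process $\{s_n\}$ is the chain of Lemma~\ref{lem-stat}. With $D_n=d(\bar x_n,x_n)$, we have
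\begin{equation}\label{eq-cost}
 c(x_n,a_n)\le c(\bar x_n,\bar a_n)+LD_n,\qquad\E[c(\bar x_n,\bar a_n)\mid\F_n]=Y_n .
\end{equation}

Almost surely $y_n=\eta_{k_n}(s_{n+1})$. Given $(k_n,k_{n+1})$, the point $s_{n+1}$ has law $\lambda$. So (\ref{eq-glue}) gives $\E\,d(y_n,\bar x_{n+1})\le2^{4-N-n}$, and likewise $\E D_0\le2^{3-N}$. Let $\F'_n$ be generated by $\F_n$ and $k_n$. Then
$$\E[D_{n+1}\mid\F'_n]\le D_n+\Delta_n,\qquad\Delta_n:=2^{-N-n}+\E[d(y_n,\bar x_{n+1})\mid\F'_n].$$
Thus $D_n-\sum_{j<n}\Delta_j$ is an $L^1$-bounded supermartingale. It follows that $D_n$ converges almost surely to a limit $D_\infty$, and
$$\E D_\infty\le\E D_0+\sum_n\E\Delta_n\le2^{6-N}.$$

\medskip\noindent{\bf Step (iv): bounding the average cost.}
Suppose first that $c$ is bounded, so that $\bar Y\le K$. By (\ref{eq-cost}) and the strong law for bounded martingale differences,
$$\limsup_nn^{-1}\sum_{j<n}c(x_j,a_j)\le\bar Y+LD_\infty\quad\text{almost surely}.$$
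Hence $\hat\gamma_N(\tilde g^*)\le r+\epsilon+L2^{6-N}$.

For general $c$, we impose a budget. Given $b>0$, let $\tau$ be the first $n$ with $Y_0+\dots+Y_n>b+(K+1)(n+1)$. This is an $\{\F_n\}$-stopping time. Let $\pi_b$ act as in Step (iii) before $\tau$, and follow $f_0$ from stage $\tau$ on. By (\ref{eq-cost}), $J_n(\pi_b,x_0)/n\le\E[U_n\mid x_0]$ almost surely, where
$$U_n=\frac1n\sum_{j<n}\Big[(Y_j+LD_j)\ind\{j<\tau\}+K\,\ind\{j\ge\tau\}\Big].$$
The $U_n$ are uniformly bounded, so Fatou's lemma gives $\hat\gamma_N(g^*)\le\E\limsup_nU_n$.

On $\{\tau=\infty\}$ we have $\bar Y\le K+1$ and $\limsup_nU_n=\bar Y+LD_\infty$. On $\{\tau<\infty\}$ we have $U_n\to K$. Therefore
$$\hat\gamma_N(g^*)\le\E\min\{K+1,\bar Y\}+L\,\E D_\infty+K\,\Pr(\tau<\infty,\ \bar Y<K+1).$$
On $\{\bar Y<K+1\}$, almost surely $\tau=\infty$ for all large $b$. So the last term vanishes as $b\to\infty$, and $\hat\gamma_N(g^*)\le r+\epsilon+L2^{6-N}$.

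In both cases, let $\epsilon\to0$ and then $N\to\infty$.
\end{proof}

\subsubsection{Horizons That Depend on the State}

Let $\pi$ and $\sigma$ be policies, let $H\ge1$ be an integer, and let $n(\cdot):\X\to\{1,\dots,H\}$ be universally measurable. Define $\bar p\in\P(\X)$ and $\gamma\in\P(\Gamma)$ by
\begin{equation}\label{eq-gamma}
 \bar p=\frac1H\sum_{s<H}\Pr^\pi_\zeta(x_s\in\cdot\,),\qquad
 \gamma=\int\frac1{n(x)}\sum_{k<n(x)}\Pr^\sigma_x\big((x_k,a_k)\in\cdot\,\big)\,\bar p(dx).
\end{equation}
The measure $\hat\gamma$ collects states seen on many different time scales, with weights that depend on the starting state. So it is not, in general, a mixture of members of $\Rs(\zeta)$. We show that the controller can nevertheless bring a fixed fraction of it together at a single stage.

\begin{lemma}[synchronization]\label{lem-sync}
For $\gamma$ as in (\ref{eq-gamma}) and $0<\delta<1$, there is $p$ in the convex hull of $\Rs(\zeta)$ such that
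\begin{equation}\label{eq-sync}
 \hat\gamma(B)\le\frac2\delta\,p(B)+\delta\qquad\text{for all Borel sets }B.
\end{equation}
Under {\rm(M)}, the family of all such $\hat\gamma$, over all choices of $\pi,\sigma,H,n(\cdot)$, is almost majorized.
\end{lemma}

\begin{proof}
Let $\{x_s\}$ be generated by $\pi$ from $\zeta$. For $0\le s<H$ and $0\le t<2H$, put
$$n_s=n(x_s),\qquad w_{s,t}=\frac{\ind\{s\le t<s+n_s\}}{n_s}.$$
Then $\sum_tw_{s,t}=1$ for each $s$.

For each target time $t$, define a policy $\pi_t$. It starts by following $\pi$. At each stage $s<H$, if it has not yet switched, it switches with probability $\delta w_{s,t}$. After switching, it runs $\sigma$ with $x_s$ as the initial state. This is a legitimate policy, because $w_{s,t}$ depends only on $s$, $t$ and $x_s$. Let $p_t\in\Rs(\zeta)$ be the law of its state at stage $t$.

Fix $B$. Let $F_{s,t}$ be the probability that $\sigma$, started from $x_s$, is in $B$ after $t-s$ steps (and $F_{s,t}=0$ if $t<s$). Then
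\begin{align*}
 p_t(B)&\ge\E^\pi_\zeta\sum_{s<H}\delta w_{s,t}\prod_{s'<s}(1-\delta w_{s',t})\,F_{s,t}\\
 &\ge\delta\,\E^\pi_\zeta\sum_{s<H}w_{s,t}F_{s,t}\;-\;\delta^2\,\E^\pi_\zeta\sum_{s'<s<H}w_{s',t}\,w_{s,t}.
\end{align*}
Sum over $t$. By (\ref{eq-gamma}), the first terms add up to $\delta H\hat\gamma(B)$. For the second terms, fix $s'$. The product $w_{s',t}w_{s,t}$ vanishes unless $s<s'+n_{s'}$, so
$$\sum_{s>s'}\sum_tw_{s',t}\,w_{s,t}\le\frac1{n_{s'}}\,\#\{s\mid s'<s<s'+n_{s'}\}\le1 .$$
Thus $\sum_tp_t(B)\ge\delta H\hat\gamma(B)-\delta^2H$. This is (\ref{eq-sync}) with $p=(2H)^{-1}\sum_tp_t$.

Now assume (M). Let $0<\epsilon<1$ and $\delta=\epsilon/2$. Choose a finite measure $\nu$ that serves the convex hull of $\Rs(\zeta)$ with error $\delta\epsilon/4$. There is then a coupling $p(dx)\,Q(dx'\,|\,x)$ of $p$ with some $p'\le\nu$ whose mean distance is less than $\delta\epsilon/4$.

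By (\ref{eq-sync}), the part $\hat\gamma\wedge(2p/\delta)$ of $\hat\gamma$ has mass at least $1-\delta$. Move this part by $Q$, and move the rest to a fixed state $x_*$. The resulting probability measure is at most $(2/\delta)\nu+\delta_{x_*}$, a finite measure that depends only on $\epsilon$. The transport cost is less than $(2/\delta)(\delta\epsilon/4)+\delta=\epsilon$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm-main}}

Let $u_N=\inf_{n\ge N}v_n$ and $\uv=\liminf_nv_n$, so that $u_N\uparrow\uv$. These functions are universally measurable, $L$-Lipschitz and bounded by $K$. Everywhere we have $\uv\le\limsup_nv_n\le g^*$. So the convergence of $v_n$ will follow from
\begin{equation}\label{eq-goal}
 \zeta(g^*)\le\zeta(\uv).
\end{equation}

\medskip\noindent{\bf Step (i):} We show that for every $H$ and $\epsilon>0$, some policy $\pi$ satisfies
\begin{equation}\label{eq-conserve}
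 \E^\pi_\zeta\,\uv(x_s)\le\zeta(\uv)+3\epsilon\qquad\text{for all }s<H .
\end{equation}
By Lemma~\ref{lem-dini}, we can choose $N\ge(KH+1)/\epsilon$ such that $p(\uv-u_N)\le\epsilon$ for all $p\in\Rs(\zeta)$. For an initial state $x$, let $n$ be the least integer $n\ge N+H$ with $v_n(x)\le\uv(x)+\epsilon$. Let $\pi$ use, from $x$, the $1$-optimal policy for this horizon. By (F1) and $c\ge0$,
$$V_n(x)+1\ge J_n(\pi,x)\ge\E^\pi_xV_{n-s}(x_s)\ge(n-s)\,\E^\pi_xu_N(x_s).$$
Hence
$$\E^\pi_xu_N(x_s)\le v_n(x)+\frac{s\,v_n(x)+1}{n-s}\le\uv(x)+2\epsilon .$$
Integrating with respect to $\zeta$ and using the choice of $N$ gives (\ref{eq-conserve}).

\medskip\noindent{\bf Step (ii):} For each $N\ge1$ we construct a measure $\gamma_N$. As $H\to\infty$, the functions $u_{N,H}=\min_{N\le n\le H}v_n$ decrease to $u_N\le\uv$. By Lemma~\ref{lem-dini}, we can fix $H\ge N$ such that
$$p(u_{N,H})\le p(\uv)+1/N\qquad\text{for all }p\in\Rs(\zeta).$$
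Let $n(x)$ be the least $n\in\{N,\dots,H\}$ with $v_n(x)=u_{N,H}(x)$. Let $\sigma$ use, from $x$, the $1$-optimal policy for horizon $n(x)$. Let $\pi$ satisfy (\ref{eq-conserve}) with $3\epsilon=1/N$. Define $\bar p$ and $\gamma_N$ by (\ref{eq-gamma}).

For each starting state, the sum defining $\hat\gamma_N-\gamma_Nq$ telescopes. Since $n(\cdot)\ge N$, this gives $\|\hat\gamma_N-\gamma_Nq\|\le1/N$. The choices of $\sigma$, $H$ and $\pi$ give, in turn,
$$\gamma_N(c)\le\bar p(u_{N,H})+1/N\le\bar p(\uv)+2/N\le\zeta(\uv)+3/N .$$
Finally, Lemma~\ref{lem-basic}(d) gives $\hat\gamma_N(g^*)\ge\bar p(g^*)\ge\zeta(g^*)$.

\medskip\noindent{\bf Step (iii):} By Lemma~\ref{lem-sync}, the family $\{\hat\gamma_N\}$ is almost majorized. Apply Prop.~\ref{prp-key} to a subsequence along which $\gamma_N(c)$ converges. This proves (\ref{eq-goal}), so $v_n\to g^*$ $\zeta$-a.e.

If $c$ is bounded, the same argument gives $\zeta(\tilde g^*)\le\zeta(\uv)$. Since $\uv\le g^*\le\tilde g^*$, we conclude that $\tilde g^*=g^*$ $\zeta$-a.e.

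\medskip\noindent{\bf Step (iv):} For every policy,
$$(1-\alpha)\,\E^\pi_x\sum_k\alpha^kc(x_k,a_k)=\sum_{n\ge1}(1-\alpha)^2n\alpha^{n-1}\,\frac{J_n(\pi,x)}n .$$
The weights on the right sum to $1$, and each tends to $0$ as $\alpha\uparrow1$. Hence
$$\uv\le\liminf_{\alpha\uparrow1}v^\alpha\le\limsup_{\alpha\uparrow1}v^\alpha\le g^*$$
everywhere. This completes the proof. \qed

\subsubsection{Proofs of Prop.~\ref{prp-sharp} and Cor.~\ref{cor-env}}

The \emph{$n$-stage occupation measure} of $\pi$ is $\gamma_n=n^{-1}\sum_{k<n}\Pr^\pi_\zeta((x_k,a_k)\in\cdot\,)$. It satisfies $\|\hat\gamma_n-\gamma_nq\|\le1/n$.

\begin{proof}[Proof of Prop.~\ref{prp-sharp}]
(i) Let $\gamma_n$ be the $n$-stage occupation measure of a $1$-optimal policy for horizon $n$. Then $\gamma_n(c)\le\zeta(v_n)+1/n$ and $\hat\gamma_n(g^*)\ge\zeta(g^*)$. By Prop.~\ref{prp-key}, $\zeta(g^*)\le\liminf_n\zeta(v_n)$. Also $\zeta((v_n-g^*)^+)\to0$ by bounded convergence. Together these give convergence in $L^1(\zeta)$.

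(ii) The states are the sequences $z=(z_0,z_1,\dots)$ of positive integers, together with the integers $j\ge0$. At $z$, the controller either shifts to $(z_1,z_2,\dots)$ or exits to the integer $z_0$. An integer $j\ge1$ moves to $j-1$, and $0$ is absorbing. The cost is $0$ at the integers $j\ge1$ and $1$ elsewhere. Under $\zeta$, the $z_k$ are i.i.d.\ with $\zeta(z_0\ge t)\sim1/(t\log t)$ as $t\to\infty$.

Every trajectory has finitely many stages of zero cost, so $g^*\equiv1$. Exiting at stage $k$ yields $\min\{z_k,n-k-1\}$ such stages within horizon $n$. Hence
$$n-V_n(z)=M_n(z):=\max_{k<n}\min\{z_k,\,n-k-1\}.$$
By the Borel--Cantelli lemma, almost surely $z_k\ge k$ for infinitely many $k$. Taking $n=2k+1$ shows that $\liminf_nv_n\le1/2$ $\zeta$-a.e.

It remains to verify (\ref{eq-ui}) for the time averages. Their restrictions to the set of sequences are majorized by $\zeta$, because $\zeta$ is shift-invariant. The mass that an $n$-stage average gives to the integers above $j$ is at most
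$$\epsilon_{n,j}=\int\frac{M_n}n\,\ind\Big\{\max_{k<n}z_k>j\Big\}\,d\zeta .$$
For every $\eta>0$ we have $n\,\zeta(z_0>\eta n)\to0$. So $M_n/n\to0$ in $L^1(\zeta)$, and $\epsilon_{n,j}\to0$ as $n\to\infty$, uniformly in $j$. For fixed $n$, $\epsilon_{n,j}\to0$ as $j\to\infty$. Thus $\sup_n\epsilon_{n,j}\to0$ as $j\to\infty$. We may therefore take for $\nu$ the sum of $\zeta$ and the counting measure on $\{0,\dots,j\}$, with $j$ large.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor-env}]
Let $d((z,y),(z',y'))$ equal $d_Y(y,y')$ if $z=z'$, and $1$ otherwise. Condition (N) follows from (b) when $z=z'$. When $z\ne z'$, it follows from (\ref{eq-cheap}) after enlarging $L$.

Let $\zeta=m\otimes\delta_y$. Every member of $\Rs(\zeta)$ has $Z$-marginal $m$. Rounding its $Y$-component to a finite net gives a probability measure majorized by the product of $m$ and the counting measure of the net. So (M) holds.

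Apply Theorem~\ref{thm-main} for each $y$ in a countable dense subset of $Y$. By Lemma~\ref{lem-basic}(c) and compactness, convergence on that subset implies uniform convergence on $Y$.
\end{proof}

\subsection{Proofs for Section~\ref{sec-4}}

Let $\G$ be the set of measures that satisfy all the constraints of (P), except possibly $\gamma(c_i)\le\kappa_i$.

\begin{lemma}\label{lem-compact}
Under Assumption~\ref{cond-lp}, let $\gamma_n\in\P(\Gamma)$ satisfy $\hat\gamma_n\in\K$ and $\sup_n\gamma_n(c)<\infty$. Then a subsequence converges setwise to some $\gamma\in\P(\Gamma)$ with $\hat\gamma\in\K$, and $\gamma(c)\le\liminf\gamma_n(c)$ along that subsequence. Moreover, $\gamma\in\G$ if every $\gamma_n$ is in $\G$, or if every $\gamma_n$ is an $n$-stage occupation measure.
\end{lemma}

\begin{proof}
Let $E_j\downarrow\varnothing$ be Borel subsets of $\Gamma$, and fix $r>0$. Let $B_j$ be the projection of $E_j\cap\{c\le r\}$ on $\X$. The sets $B_j$ are Borel because $\A$ is countable. They decrease to $\varnothing$ because $\{c\le r\}$ has finite sections. By (\ref{eq-ui}),
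$$\gamma_n(E_j)\le\nu(B_j)+\epsilon+\gamma_n(c)/r .$$
So $\{\gamma_n\}$ is uniformly countably additive. It therefore has a subsequence that converges weakly in the Banach space of finite measures, and in particular setwise \cite[Thm.~IV.9.1]{DS58}.

The set $\K$ is convex and norm closed, hence weakly closed, so $\hat\gamma\in\K$. The bound on $\gamma(c)$ follows by truncating $c$. In both cases of the last assertion, $\|\hat\gamma_n-\gamma_nq\|\to0$ and $\hat\gamma_n(u)\ge\zeta(u)$ for $u\in\U$. These relations pass to setwise limits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-lp}]
(i) Let $\gamma\in\G$, and let $(u,h,e,\rho)$ be feasible for (P$^*$). Integrating the dual constraint gives
$$\gamma(c)\ge\hat\gamma(u)-\hat\gamma(e)\ge\zeta(u)-\rho .$$
So $\sup(\mathrm P^*)\le\inf(\mathrm P)$. Next, apply Lemma~\ref{lem-compact} to the occupation measures of $1$-optimal policies for horizons $n\to\infty$. This gives $\gamma\in\G$ with $\gamma(c)\le\lim_n\zeta(v_n)=\zeta(g^*)$. It remains to show that $\sup(\mathrm P^*)\ge\zeta(g^*)$.

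Since $\A$ is countable, the $V_n$ are Borel. By (F1) and Fatou's lemma, $\bar v=\limsup_nv_n$ belongs to $\U$. Let $\mu$ be a Borel stationary policy that gives positive probability to every admissible action, and put
$$\X_0=\big\{x\ \big|\ \Pr^\mu_x\big(\uv(x_n)=\bar v(x_n)\text{ for all }n\ge0\big)=1\big\}.$$
This set is Borel, and $q(\X_0\,|\,x,a)=1$ for all $x\in\X_0$ and $a\in A(x)$. Theorem~\ref{thm-main} applies to each member of $\Rs(\zeta)$, so $\zeta(\X_0)=1$. Hence $u=\bar v\,\ind_{\X_0}$ belongs to $\U$, and $\zeta(u)=\zeta(g^*)$.

Let $h_n=n^{-1}\sum_{k<n}V_k$. Averaging the inequalities $V_{k+1}\le c+qV_k$ over $k<n$ gives $v_n+h_n\le c+qh_n$. So $(u,h_n,e_n,\rho_n)$ is feasible for (P$^*$), where
$$e_n=(u-v_n)^+,\qquad\rho_n=\sup_{p\in\K}p(e_n).$$
The functions $e_n$ are uniformly bounded and tend to $0$ at every state. By (\ref{eq-ui}), $\rho_n\to0$. This proves (i).

(ii) For $\beta\ge0$, the cost $c^\beta=c+\sum_{i=1}^\ell\beta_ic_i$ satisfies Assumption~\ref{cond-lp}. Let $\Phi(\beta)=\min_{\gamma\in\G}\gamma(c^\beta)$. By (i), $\Phi$ does not depend on the choice of $\K$, and
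\begin{equation}\label{eq-lagr}
 \sup(\mathrm P^*)=\sup_{\beta\ge0}\,\{\Phi(\beta)-\beta\cdot\kappa\}\le\inf(\mathrm P).
\end{equation}
Consider the set
$$\mathcal Z=\{z\in\R^{1+\ell}\mid\text{some }\gamma\in\G\text{ has }\gamma(c_i)\le z_i\text{ for all }0\le i\le\ell\}.$$
It is convex, and it is closed by Lemma~\ref{lem-compact}. So if (P) is consistent, with value $r$, then $(r,\kappa)\in\mathcal Z$. That is, (P) is solvable.

For $\epsilon>0$, the point $(r-\epsilon,\kappa)$ is not in $\mathcal Z$. By strict separation, some $(\beta_0,\beta)$ satisfies
$$\inf_{z\in\mathcal Z}\,(\beta_0,\beta)\cdot z>\beta_0(r-\epsilon)+\beta\cdot\kappa .$$
Since $\mathcal Z$ is closed under increasing any coordinate, $(\beta_0,\beta)\ge0$. Since $(r,\kappa)\in\mathcal Z$, we have $\beta_0>0$, and we may take $\beta_0=1$. Then $\Phi(\beta)-\beta\cdot\kappa>r-\epsilon$. So equality holds in (\ref{eq-lagr}).

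(iii) Let $\pi$ satisfy the constraints and have $J^0(\pi)<\infty$. Lemma~\ref{lem-compact}, applied to its occupation measures, gives $\gamma\in\G$ with $\gamma(c_i)\le J^i(\pi)$ for all $i\ge0$. So (P) is consistent for every choice of $\K$, and $\min(\mathrm P)\le\rho^*_c(\zeta)$.

By (ii) and (\ref{eq-lagr}), $\min(\mathrm P)$ does not depend on $\K$. Take $\K=\K_0$, and let $\gamma(d(x,a))=\mu(da\,|\,x)\,\hat\gamma(dx)$ be an optimal solution. Given $\epsilon>0$, choose a finite mixture
$$p=\sum_j\theta_j\,\Pr^{\pi_j}_\zeta(x_{t_j}\in\cdot\,)\qquad\text{with}\quad\|p-\hat\gamma\|<\epsilon .$$
We may assume that the $\pi_j$ use only actions of bounded cost. Indeed, switching to $f_0$ just before an action of very large cost changes $p$ arbitrarily little.

Define a policy $\pi^\epsilon$ as follows. It draws $j$ with probability $\theta_j$ and runs $\pi_j$ for $t_j$ stages. At the state $x$ then reached, it adopts $\mu$ forever with probability $\frac{d(p\wedge\hat\gamma)}{dp}(x)$, and otherwise adopts $f_0$.

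The mass that adopts $\mu$ is $p\wedge\hat\gamma\le\hat\gamma$, and $\hat\gamma$ is invariant under $\mu$. The mass that adopts $f_0$ is less than $\epsilon$. Hence
$$J^i(\pi^\epsilon)\le\gamma(c_i)+C\epsilon,\qquad0\le i\le\ell,$$
where $C$ bounds $K$ and $c_1,\dots,c_\ell$.

Finally, use the Slater policy with probability $\theta\in(0,1)$ and $\pi^\epsilon$ otherwise. For $\epsilon$ small relative to $\theta$, this policy satisfies the constraints. Letting $\epsilon\to0$ and then $\theta\to0$ gives $\rho^*_c(\zeta)\le\gamma(c)=\min(\mathrm P)$.
\end{proof}

\end{document}
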